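# A Short Proof of Fixed-Parameter Reconstruction for Multilinear Depth-3 Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peleg, Shpilka and Volk gave randomized algorithms that properly learn multilinear and set-multilinear depth-3 circuits of top fan-in $k$ in time $\mathrm{poly}(n,d,c)\cdot k^{k^{k^{k^{O(k)}}}}$. We prove both results by one short argument, whose only nonelementary ingredient is a solver for polynomial equations in few unknowns. The algorithm is a recursion that either learns its input directly or splits it into two sums of fewer gates. It also gives two improvements:

1. Over $\mathbb R$ and $\mathbb C$, the dependence on $k$ for multilinear circuits drops to $2^{2^{\mathrm{poly}(k)}}$.
2. The characteristic is arbitrary, and fields of size $2^{O(k)}n^3$ suffice.

## 1 Introduction

In the reconstruction problem we may evaluate an unknown polynomial at points of our choice, and we must find a small circuit for it. The algorithm is *proper* if its output lies in the same class as the hidden circuit. Proper reconstruction of depth-3 circuits includes the computation of tensor rank, which is NP-hard [Hås90]. It is therefore natural to seek algorithms in which only the dependence on the top fan-in is superpolynomial.

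### 1.1 Circuit Classes

A $\Sigma^k\Pi\Sigma$ circuit is a sum of at most $k$ products of linear functions. It is *multilinear* if the functions in each product involve disjoint sets of variables. If the variables are divided into $d$ blocks and each product consists of one homogeneous linear form per block, the circuit is *set-multilinear*. The least top fan-in of a set-multilinear circuit is the rank of the tensor it computes.

For constant $k$, Karnin and Shpilka [KS09] reconstructed multilinear circuits over small finite fields, and Bhargava, Saraf and Volkovich [BSV21] treated both classes over large and infinite fields. Peleg, Shpilka and Volk [PSV24] removed $k$ from the exponent of $n$. For tensors, Bhargava and Shringi [BS25] then obtained a deterministic algorithm over $\mathbb R$ and $\mathbb C$ with singly exponential dependence on $k$. For multilinear circuits we know of no fixed-parameter algorithm besides that of [PSV24].

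### 1.2 Our Results

Throughout, $n$ is the total number of variables, so the degree satisfies $d\le n$. The parameter $c$ is $\log|\mathbb F|$ for a finite field, and the bit complexity of the coefficients otherwise. We keep the convention of [BSV21, PSV24] on the field of the output. It is $\mathbb F$ itself when $\mathbb F$ is finite, algebraically closed, or $\mathbb R$. Any other field of characteristic zero is replaced by its algebraic closure.

**Theorem 1.1.** *Let $\mathbb F$ have characteristic zero, or be finite with $|\mathbb F|\ge 100\cdot4^kn^3$. Given $k$ and a black box for a polynomial $f$ that has a multilinear $\Sigma^k\Pi\Sigma$ circuit over $\mathbb F$, a randomized algorithm finds, with probability at least $0.9$, a multilinear circuit for $f$ of least top fan-in. Its running time is $\mathrm{poly}(n,c)\cdot2^{2^{\mathrm{poly}(k)}}$ in characteristic zero and $\mathrm{poly}(n,c)\cdot2^{2^{2^{\mathrm{poly}(k)}}}$ over finite fields.*

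**Theorem 1.2.** *The same holds for set-multilinear circuits with given blocks. Here the running time is $\mathrm{poly}(n,c)\cdot2^{\mathrm{poly}(k)}$ in characteristic zero and $\mathrm{poly}(n,c)\cdot2^{2^{\mathrm{poly}(k)}}$ over finite fields.*

These imply Theorems 1.1 and 1.2 of [PSV24]. The second of those states its field size in terms of the block length rather than the number of variables, and Remark 5.5 covers the difference. The bounds in Theorem 1.2 are already known from [BS25]. What is new there is that the proof comes almost for free.

### 1.3 Proof Technique

The proof in [PSV24] constructs a canonical partition of the gates into clusters, together with a set of variables that preserves all the clusters at once. This needs a hierarchy of parameters and a comparison of syntactic and semantic partitions. It also uses rank bounds, cone-closed bases, resultants, black-box factoring and decoding along lines.

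We avoid all of these by making one cut at a time and never asking that it be canonical. Call a set of gates *separated* if each of them differs from each remaining gate in many linear factors. A separated sum in one circuit for a polynomial is also a sum of gates in every other minimum circuit (Lemma 3.3). After a random shift, different sums of hidden gates have different constant terms. So a separated sum $g$ is specified by one field element and a small set of variables on which the separation is visible. From these data, brute force recovers the restriction of $g$ to any small set of variables. We remove the linear factors of $g$ and consider the dimension of the span of the first derivatives of what remains.

**The high rank case.** If the dimension is large, a greedy Wronskian computation finds $\mathrm{poly}(k)$ variables on which it is still large. Every minimum circuit for that restriction has a nontrivial separated part. This splits $g$, and we recurse on both parts.

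**The low rank case.** If the dimension is small, linear algebra finds a set of variables, of size depending only on $k$, such that every minimum circuit on these variables extends to all the others.

**Sources of the ideas.** Clustering gates by distance is due to [KS09]. Solving small restrictions by polynomial equations, and matching clusters between restrictions, is due to [BSV21]. The notion of rank we use, and the plan of witnessing it on few variables, come from [PSV24]. Identifying a polynomial in a short list by its value at one point is familiar from list decoding [STV01], and is used for sums of powers in [KST26]. Other debts are noted where they arise.

#### 1.3.1 A Gap in the Earlier Low Degree Step

The low degree algorithm in [PSV24, Section 5.1], which follows [BSV21], searches only among circuits built from linear functions of the essential variables of the input. A multilinear circuit of this kind need not exist. Over $\mathbb C$, put $u_e=\sum_{i=1}^5 i^ex_i$ and consider
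$$u_0u_2-u_1^2=\sum_{1\le i<j\le5}(i-j)^2x_ix_j .$$
Grouping the terms by $i$ gives a multilinear circuit with four gates. The essential variables are $u_0,u_1,u_2$. A nonzero polynomial of degree at most two has at most two roots, so every nonconstant linear function of $u_0,u_1,u_2$ involves at least three of the five variables. Hence no product of two such functions is multilinear. Section 4 therefore treats this case by a different argument.

### 1.4 Open Problems

Over $\mathbb R$ and $\mathbb C$, only Lemma 4.1 costs more than $2^{\mathrm{poly}(k)}$, and only the initial shift is random. It would be interesting to remove either limitation while keeping the proof short.

## 2 Preliminaries

Linear functions may have constant terms. A *gate* is a nonzero scalar times a product, possibly empty, of nonconstant linear functions on disjoint sets of variables. These functions, taken up to scalars, are its *factors*. A *circuit* $C$ is a list of gates, $[C]$ is their sum, and a *subcircuit* is a sublist.

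A circuit is *minimum* if no shorter one has the same sum. Its gates are then linearly independent, since a dependency would let us absorb one gate into the others.

For a set $X$ of variables, $g|_X$ is obtained from $g$ by setting all other variables to zero. We write $\partial_S=\prod_{x\in S}\partial_x$. For multilinear $g$, the value $\partial_Sg(0)$ is the coefficient of $\prod_{x\in S}x$.

### 2.1 Solving Polynomial Equations

We use the same solvers as the earlier work; see [BSV21, Section 3.8].

**Theorem 2.1** ([GV88, Ier89, HW99]). *Given $s$ polynomial equations of degree at most $e\ge2$ in $v$ unknowns, with coefficients of bit length $b$, one can find a solution over $\mathbb F$ or report that none exists:*

- *in time $\mathrm{poly}(b)\cdot(se)^{\mathrm{poly}(v)}$, if $\mathbb F$ is $\mathbb R$ or algebraically closed of characteristic zero;*
- *in randomized time $\mathrm{poly}(\log|\mathbb F|)\cdot(se)^{v^{O(v)}}$, if $\mathbb F$ is finite.*

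**Corollary 2.2** (Brute force). *Given the coefficients of a $t$-variate polynomial that has a circuit with at most $k$ gates, one can find a minimum circuit for it. Up to a polynomial in the bit length, this takes time $2^{\mathrm{poly}(k,t)}$ in characteristic zero and $2^{2^{\mathrm{poly}(k,t)}}$ over finite fields.*

*Proof.* For $j=0,1,\dots,k$ in turn, try all $j$-tuples of partitions of the variables. A partition describes a gate, with an unknown scalar and one unknown linear function per part. Comparing coefficients gives $2^t$ equations of degree at most $t+1$ in at most $k(2t+1)$ unknowns. Stop at the first solution. ∎

### 2.2 Wronskians

Let $u$ be a nonzero row vector of multilinear polynomials. Its *greedy Wronskian* is the matrix with rows $\partial_{S_1}u,\partial_{S_2}u,\dots$ chosen as follows. Start with $S_1=\emptyset$. While possible, append the first set of the form $S_i\cup\{y\}$, in some fixed order, whose row lies outside the $\mathbb F(\mathbf x)$-span of the earlier rows. The first $t$ sets together contain fewer than $t$ variables.

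The next lemma is a form of the classical Wronskian criterion. It is closely related to the small witness lemma of [BSV23].

**Lemma 2.3.** *If the entries of $u$ span an $\mathbb F$-space of dimension $s$, the greedy Wronskian has exactly $s$ rows. If moreover it has rank $s$ at the origin, then running the procedure on the vectors $\partial_Su(0)$ over $\mathbb F$ selects the same sets.*

*Proof.* Every row satisfies the $\mathbb F$-linear relations among the entries of $u$, so there are at most $s$ rows. By the stopping rule and the Leibniz rule, their span $V$ over $\mathbb F(\mathbf x)$ is closed under each $\partial_y$. So if $v\in V$ has multilinear entries, then $V$ contains both $\partial_yv$ and $v|_{y=0}=v-y\,\partial_yv$. Doing this for each variable shows that $V$ contains the coefficient vector of every monomial in $u$. These vectors span a space of dimension $s$.

Under the further assumption, the selected rows stay independent at the origin. A rejected row stays dependent on the earlier rows, because the relevant minors vanish identically. ∎

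### 2.3 Linear Factors and Rank

The irreducible factors of a nonzero multilinear polynomial $g$ involve disjoint sets of variables. Let $N(g)$ be the set of variables in its nonlinear irreducible factors, and put
$$\operatorname{rank}(g)=\dim\operatorname{span}\{\partial_xg:x\in N(g)\}.$$
In characteristic zero this is the semantic rank of [PSV24]. We detect factors with the commutator of Shpilka and Volkovich [SV10],
$$\Delta_{xy}g=g\cdot\partial_x\partial_yg-\partial_xg\cdot\partial_yg .$$

**Lemma 2.4.** *For variables $x,y$, possibly equal, $\Delta_{xy}g\ne0$ if and only if some irreducible factor of $g$ involves both. Consequently, $x\in N(g)$ if and only if there are $y,z$ for which $\Delta_{xy}g$, $\Delta_{xz}g$ and $\partial_y\partial_zg$ are all nonzero.*

We call such $y,z$ *witnesses* for $x$.

*Proof.* If no factor involves both, write $g=PQ$ with $\partial_yP=\partial_xQ=0$. Expanding gives $\Delta_{xy}g=0$. If $g=PQ$ where $P$ is irreducible and involves both, then $\Delta_{xy}g=Q^2\Delta_{xy}P$. Were this zero, $P$ would divide $\partial_xP\cdot\partial_yP$, a product of nonzero polynomials of smaller degree. Finally, $P$ is nonlinear exactly when $\partial_y\partial_zP\ne0$ for two of its variables. ∎

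## 3 Separated Subcircuits

Fix the parameters
$$r=16k^3,\qquad m=5rk^2 .$$

**Definition 3.1.** The *distance* between two gates is the size of the symmetric difference of their sets of factors. A subcircuit $C'$ of $C$ is *$t$-separated* if every gate of $C'$ has distance more than $t$ from every gate of $C\setminus C'$.

Distance satisfies the triangle inequality. The following lemma replaces the rank bounds of [DS07, SS13]. Its proof follows the Wronskian method for vanishing sums [BM86].

**Lemma 3.2.** *Let $g$ be the sum of linearly independent gates $T_1,\dots,T_s$. Then for every $i$:*

1. *$\deg T_i\le\deg g+s^2$.*
2. *If $g$ is itself a gate, at most $s^2$ of its factors fail to divide $T_i$.*

*Proof.* Let $S_1,\dots,S_s$ be the sets in the greedy Wronskian of $(T_1,\dots,T_s)$, and let $S$ be their union, so $|S|<s$. Write $T_i=P_iQ_i$, where $P_i$ is the product of the factors that involve a variable of $S$. Then $\deg P_i<s$ and $\partial_{S_j}T_i=(\partial_{S_j}P_i)Q_i$. Thus $W=\det(\partial_{S_j}P_i)$ is nonzero. Cramer's rule for the equations $\partial_{S_j}g=\sum_i(\partial_{S_j}P_i)Q_i$ gives
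$$WQ_i=\sum_jW_{ji}\,\partial_{S_j}g,$$
where $W$ and the cofactors $W_{ji}$ have degree at most $s(s-1)$. Comparing degrees proves the first item.

For the second, a factor of $g$ that avoids $S$ divides the right side, so it divides $W$ or $Q_i$. Fewer than $s$ factors meet $S$, and at most $s(s-1)$ divide $W$. ∎

The next lemma is the only uniqueness property we need.

**Lemma 3.3** (Transfer). *Let $C,D$ be circuits with at most $k$ gates each and $[C]=[D]$. Suppose that no nonempty subcircuit of $D$ sums to zero. If $C'\subseteq C$ is $t$-separated and $t\ge r$, then $[C']=[D']$ for some $(t-2r)$-separated $D'\subseteq D$.*

*Proof.* Form a graph on the disjoint union of $C$ and $D$ by joining gates at distance at most $8k^2$. Two gates in the same component are at distance at most $2k\cdot8k^2=r$.

In a minimal linearly dependent family of these gates, each member is a sum of nonzero multiples of the others, which are independent. By Lemma 3.2, any two members are at distance at most $2(2k)^2$, so the family lies in one component. It follows that the linear spans of the components form a direct sum. Hence $[C\cap K]=[D\cap K]$ for each component $K$. By the assumption on $D$, every component meets $C$.

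No component meets both $C'$ and $C\setminus C'$. Let $D'$ consist of the gates of $D$ whose component meets $C'$. Then $[D']=[C']$. Each gate of $D'$ is within distance $r$ of a gate of $C'$, and each gate of $D\setminus D'$ is within distance $r$ of a gate of $C\setminus C'$. The triangle inequality finishes the proof. ∎

**Lemma 3.4** (High rank forces a cut). *If $D$ has at most $k$ gates and $\operatorname{rank}([D])>m$, then $D$ has a nonempty proper $5r$-separated subcircuit.*

*Proof.* Otherwise the gates are connected by a tree whose edges join gates at distance at most $5r$. A factor that belongs to some gates but not all is counted in the distance along some edge. So there are at most $5rk$ such factors.

A factor common to all gates divides $[D]$, and so involves no variable of $N([D])$. Thus for $x\in N([D])$, the derivative $\partial_x[D]$ is a linear combination of the polynomials $T/\ell$, where $T\in D$ and $\ell$ is a non-common factor of $T$. There are at most $5rk^2=m$ of these, a contradiction. ∎

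## 4 Learning Low Rank Polynomials

The set $X$ below is chosen by keeping a basis for a family of low degree conditions, a standard device in sparsification [JP19].

**Lemma 4.1.** *Let $h$ have a circuit with at most $k$ gates. Suppose we are given vectors $p_x\in\mathbb F^m$, one per variable, that satisfy exactly the same linear relations as the polynomials $\partial_xh$. In time $\mathrm{poly}(n)\cdot2^{\mathrm{poly}(k)}$ we can find a set $X$ of at most $2^{\mathrm{poly}(k)}$ variables, and turn any minimum circuit for $h|_X$ into a circuit for $h$ with the same number of gates.*

*Proof.* Put $\kappa=(m+k^2+1)^k$. For each $x$, list the values at $p_x$ of all monomials of degree at most $\kappa$. Choose $X$ so that its lists form a basis for the span of all the lists. Then $|X|\le(\kappa+1)^m$, and

> $(*)$ a polynomial of degree at most $\kappa$ that vanishes at $p_y$ for all $y\in X$ vanishes at every $p_x$.

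Let $D$ be a minimum circuit for $h|_X$. We first bound the degrees of its gates. If a monomial $M$ occurs in $h$, then the derivatives $\partial_xh$ with $x\mid M$ are independent, because among them only $\partial_xh$ contains $M/x$. Hence $\deg h\le m$. By Lemma 3.2, each gate of $D$ has at most $m+k^2$ factors.

Give each $y\in X$ a *type*, which records for every gate of $D$ the factor that involves $y$, if there is one. There are at most $\kappa$ types.

We claim that every $p_x$ lies in the span of the vectors $p_y$ of a single type. If not, choose for each type a linear form that vanishes on the vectors of that type but not on $p_x$. The product of these forms contradicts $(*)$. So for each $x\notin X$, linear algebra finds a relation
$$\partial_xh=\sum_{y\in X_x}\beta_{xy}\,\partial_yh,\tag{4.1}$$
where $X_x\subseteq X$ and each gate of $D$ has at most one factor involving variables of $X_x$.

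Now add the missing variables one at a time. Suppose that $D$ has been extended to a circuit for $h|_Z$, where $Z\supseteq X$, by adding terms in the new variables to its factors. For $x\notin Z$, multilinearity and (4.1) give
$$h|_{Z\cup\{x\}}=\Big(1+x\sum_{y\in X_x}\beta_{xy}\partial_y\Big)\,h|_Z .$$
Apply this operator to each gate. A gate that avoids $X_x$ is unchanged. In any other gate, the unique factor $\ell$ that meets $X_x$ becomes $\ell+\alpha x$, where $\alpha=\sum_y\beta_{xy}\partial_y\ell$ is a scalar. The result is again a gate, so the induction continues. ∎

## 5 Reconstructing Multilinear Circuits

Fix, for the analysis, a minimum circuit $C=(T_1,\dots,T_{k'})$ for $f$, where $k'\le k$. For $I\subseteq[k']$, let $C_I$ be the corresponding subcircuit and put $f_I=[C_I]$. These polynomials are distinct, since the gates are independent. Call a point $a$ *good* if:

- **(G1)** the values $f_I(a)$ are distinct;
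- **(G2)** each nonzero polynomial $\Delta_{xy}f_I$ or $\partial_x\partial_yf_I$ is nonzero at $a$;
- **(G3)** for each $I\neq\emptyset$ with $N(f_I)\ne\emptyset$, the greedy Wronskian of $(\partial_xf_I)_{x\in N(f_I)}$ has full row rank at $a$.

Choosing one nonzero maximal minor for each matrix in (G3), we see that it suffices for $a$ to avoid the zeros of one nonzero polynomial, of degree at most
$$4^kn+2^k(3n^3+n^2)\le5\cdot4^kn^3 .$$
We draw the coordinates of $a$ from a set of size $100\cdot4^kn^3$. By the Schwartz–Zippel lemma, $a$ is good with probability at least $0.95$.

Replace $f(\mathbf x)$ by $f(\mathbf x+a)$, and undo this shift at the end. **From now on the origin is good.** If $f(0)=0$, then $f=0$ by (G1), so assume otherwise.

Since $f_\emptyset=0$, (G1) gives $f_I(0)\ne0$ for all nonempty $I$. This has two consequences. First, every restriction $C|_X$ is a circuit in which no nonempty subcircuit sums to zero. Second, distances in $C|_X$ can only grow with $X$. Indeed, for $X\subseteq Z$, a factor of $T_i|_X$ that does not divide $T_j|_X$ is the restriction of a factor of $T_i|_Z$ that does not divide $T_j|_Z$.

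### 5.1 Evaluating Separated Subcircuits

**Definition 5.1.** A *name* for a nonempty $I\subseteq[k']$ is a pair $(B,\gamma)$ such that $C_I|_B$ is $3r$-separated in $C|_B$ and $\gamma=f_I(0)$.

For example, $(\emptyset,f(0))$ is a name for $[k']$.

**Lemma 5.2.** *Given a name $(B,\gamma)$ for $I$ and a set $X$ of variables, we can compute $f_I|_X$ with one application of Corollary 2.2 on the variables $Z=B\cup X$.*

*Proof.* Interpolate $f|_Z$ from $2^{|Z|}$ queries and find a minimum circuit $D$ for it. Search for an $r$-separated subcircuit $D'$ whose sum has constant term $\gamma$, and return $[D']|_X$.

Such a subcircuit exists, by Lemma 3.3 applied from $C|_Z$ to $D$. By the same lemma applied from $D$ to $C|_Z$, any such subcircuit computes $f_J|_Z$ for some $J$. Then $f_J(0)=\gamma$, so $J=I$ by (G1). ∎

### 5.2 Finding a Circuit or a High Rank Restriction

**Lemma 5.3.** *Given a name for $I$, we can find either a circuit for $g=f_I$ with at most $|I|$ gates, or a set $Y$ of at most $4m+3$ variables with $\operatorname{rank}(g|_Y)>m$.*

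*Proof.* Use Lemma 5.2 to obtain the coefficients of $g$ of degree at most two. They determine all the values $\Delta_{xy}g(0)$ and $\partial_x\partial_yg(0)$. By (G2) and Lemma 2.4, we learn $N=N(g)$, witnesses for its elements, and the set of variables of each linear factor of $g$.

Scale the linear factors to have constant term 1. The coefficient of $y$ in its linear factor is then $\partial_yg(0)/g(0)$, so we know their product $L$. We have
$$g=L\cdot h,\qquad h=g|_N .$$
If $N$ is empty, return the single gate $g(0)L$.

Otherwise, run the greedy procedure for $(\partial_xg)_{x\in N}$ at the origin, stopping early if it reaches $m+1$ rows. Each entry it needs is zero or a coefficient of $g$ of degree at most $m+1$, which Lemma 5.2 supplies.

*The procedure ends with at most $m$ rows.* By (G3) and Lemma 2.3, the resulting matrix has rank $\operatorname{rank}(g)$. Its column $p_x$ is the image of $\partial_xg$ under a fixed linear map, which is therefore injective on the span of these derivatives. Since $\partial_xg=L\,\partial_xh$ for $x\in N$, the columns satisfy the same relations as the $\partial_xh$. Pad them with zeros to length $m$.

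The polynomial $h$ has the circuit $C_I|_N$, so Lemma 4.1 applies and gives a set $X\subseteq N$. Compute $h|_X=g|_X$ by Lemma 5.2, and find a minimum circuit for it by brute force. This circuit has at most $|I|$ gates. Extend it to $h$ and multiply each gate by $L$.

*The procedure reaches $m+1$ rows.* Choose a set $X_0\subseteq N$ indexing $m+1$ independent columns. Let $Y$ consist of $X_0$, two witnesses for each element of $X_0$, and the at most $m$ variables in the sets that index the rows. Then $|Y|\le4m+3$.

Passing from $g$ to $g|_Y$ changes no derivative at the origin with respect to variables of $Y$. Hence the witnesses show that $X_0\subseteq N(g|_Y)$, and the nonsingular submatrix shows that the $\partial_x(g|_Y)$ with $x\in X_0$ are independent. ∎

### 5.3 The Recursive Algorithm

The algorithm calls $\mathrm{Learn}(\emptyset,f(0))$, defined as follows.

> **Algorithm** $\mathrm{Learn}(B,\gamma)$
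>
> 1. Apply Lemma 5.3 to the sum $g$ named by $(B,\gamma)$. If it gives a circuit, return that circuit. Otherwise it gives a set $Y$.
> 2. Compute $g|_Y$ by Lemma 5.2, and find a minimum circuit $D$ for it.
> 3. Find a nonempty proper $5r$-separated $D'\subseteq D$, and let $\gamma'$ be the constant term of $[D']$.
> 4. Return the concatenation of $\mathrm{Learn}(B\cup Y,\gamma')$ and $\mathrm{Learn}(B\cup Y,\gamma-\gamma')$.

**Claim 5.4.** *Given a name for $I$, the algorithm returns a circuit for $f_I$ with at most $|I|$ gates, using at most $2|I|-1$ calls.*

*Proof.* We use induction on $|I|$. There is nothing to prove if Step 1 returns. Otherwise $D'$ exists by Lemma 3.4. Lemma 3.3, applied from $D$ to $C_I|_Y$, gives $J\subseteq I$ such that $f_J|_Y=[D']$ and $C_J|_Y$ is $3r$-separated in $C_I|_Y$. Since $D$ is minimum, $[D']$ is neither $0$ nor $[D]$. So $J$ and $I\setminus J$ are both nonempty.

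Gates indexed by $J$ are at distance more than $3r$ from those indexed by $I\setminus J$ when restricted to $Y$. Both groups are at distance more than $3r$ from all other gates when restricted to $B$. These bounds persist on $B\cup Y$. Thus Step 4 passes names for $J$ and $I\setminus J$, and the induction hypothesis applies. ∎

*Proof of Theorem 1.1.* By Claim 5.4, the output computes $f$ and has at most $k'$ gates, so it is minimum.

There are fewer than $2k$ calls, and always $|B|\le k(4m+3)$. Lemma 5.2 queries $f$ directly, so its cost does not compound along the recursion. Each call uses brute force $\mathrm{poly}(n,k)$ times on $\mathrm{poly}(k)$ variables, and at most twice on $2^{\mathrm{poly}(k)}$ variables. Corollary 2.2 gives the stated times. Over finite fields, repetition brings the total error probability of the solver below $0.05$.

It remains to check that algebraic numbers stay small in characteristic zero. In the bit model, the coefficients of $f$ lie in a fixed number field $\mathbb K$, and the black box returns numbers of length polynomial in $n$, $c$ and the length of the query. We take $a$ to have small integer coordinates.

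Let $(B,\gamma)$ name $I$, and let $\sigma$ be an automorphism of $\mathbb C$ fixing $\mathbb K$. Then $\sigma C$ computes $f$, and $\sigma C_I$ is $3r$-separated in it. By Lemma 3.3, $\sigma f_I=f_J$ for some $J$. By (G1), $J=I$ whenever $\sigma\gamma=\gamma$. So all coefficients of $f_I$ lie in the single field $\mathbb K(\gamma)$, of degree at most $2^k$ over $\mathbb K$.

Each coefficient that we use, including $\gamma$, can be read from one solver call on a restriction of $f$. It then passes only through linear algebra of rank bounded in terms of $k$, and at most one further solver call. Bit lengths therefore remain within the stated bounds. ∎

### 5.4 The Set-Multilinear Case

*Proof of Theorem 1.2.* Call a gate a *block gate* if each factor involves only one block, and different factors involve different blocks. Shifts, nonzero restrictions and nonzero scalar multiples of block gates are block gates. Take $C$ to be a shortest set-multilinear circuit for $f$. Run the same algorithm with block gates only, which means trying only the partition into blocks in Corollary 2.2. Shortest circuits in these classes still have independent gates, and Section 3 applies to all circuits. So we need only check that Lemma 5.3 returns block gates.

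Before the shift, $g=f_I$ is homogeneous of degree one in each block, so its irreducible factors are set-multilinear on disjoint collections of blocks. Thus the factors of $L$ occupy distinct blocks, none of which is used by $h$. Also, before the shift, derivatives of $h$ in different blocks have different multidegrees, so their spans form a direct sum.

In Lemma 4.1 we may therefore simply let $X$ index a basis of the vectors $p_x$. Then (4.1) holds with $X_x$ the part of $X$ in the block of $x$, and the extension step preserves block gates. Now $|X|\le m$, which saves one exponential.

Finally, undo the shift and take the part of each gate that has degree one in every block. This deletes the constant terms of the factors and discards gates with fewer than $d$ factors. The result is a set-multilinear circuit for $f$ with at most $k'$ gates. ∎

**Remark 5.5** (Smaller finite fields). Both theorems also hold when $|\mathbb F|>d$ and $|\mathbb F|^4\ge100\cdot4^kn^3$. This covers the hypothesis of [PSV24, Theorem 1.2], where $n$ is at most $d$ times the block length.

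Let $\mathbb E=\mathbb F(\theta)$ have degree four over $\mathbb F$. To evaluate $f$ at $\sum_{i=0}^3\theta^ib_i$ with $b_i\in\mathbb F^n$, interpolate $f(b_0+t_1b_1+t_2b_2+t_3b_3)$ from $(d+1)^3$ queries and substitute $t_i=\theta^i$. So we can run the algorithm over $\mathbb E$. Claim 5.4 needs only that the gates of $C$ are independent, so we may still take $C$ to be minimum over $\mathbb F$.

To bring the output back to $\mathbb F$, undo the shift in each leaf $f_I=Lh$, and scale each factor of $L$ to have some coefficient equal to 1. Galois conjugation fixes $f_I$ and preserves the variables of each factor, so these factors and $h$ are defined over $\mathbb F$. Fixing the variables of $L$ so that $L=1$ shows that $h$ has a circuit over $\mathbb F$ with at most $|I|$ gates. The reduced row echelon form of the matrix $(p_x)$ is also over $\mathbb F$, since its kernel is the space of relations among the $\partial_xh$. We already have a circuit for $h$ over $\mathbb E$ from which to compute restrictions. Applying Lemma 4.1 and Corollary 2.2 once more, now over $\mathbb F$, gives the required circuit.
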